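# Gaussian extrapolation attains the NP-hardness threshold for variable metric proximal maps of separable penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal problem of a separable penalty $\sum_i\varphi(x_i)$ in a metric $A$ with $mI\preceq A\preceq MI$. The rational bounds $0<m<M$ are fixed, and $\varphi\ge0$ is any fixed nonconstant lower semicontinuous function on $\mathbb R^d$. We define a number $\rho=\rho(\varphi,m,M)$ by a Gaussian variational formula and prove that every approximation ratio below $\rho$ is NP-hard. If $\varphi$ and its Euclidean proximal map are computable in polynomial time, every fixed ratio above $\rho$ is attained in deterministic polynomial time. The method consists of a semidefinite program, an extrapolation in two directions, and a Euclidean proximal step. Moreover, $\rho=1$ exactly when $\varphi+\frac m2\|\cdot\|^2$ is convex. The results apply to $\ell_0$ regularized least squares with full column rank and to integer least squares.

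## 1. Introduction

This paper concerns the problem

$$
F^*=\min_{x\in(\mathbb R^d)^n}F(x),\qquad F(x):=\tfrac12\|x-a\|_A^2+g(x),\qquad g(x)=\sum_{i=1}^n\varphi(x_i),\tag{1}
$$

where $mI\preceq A\preceq MI$ and $\varphi\ge0$ may be nonconvex. We write $\kappa=M/m$. The solutions form the variable metric proximal map $\operatorname{prox}^A_g(a)$. Problem (1) also covers least squares with a full column rank matrix and an $\ell_0$, group $\ell_0$, MCP or SCAD penalty, or with integer constraints. A method has *ratio* $\rho'$ if it always returns a point with $F(x)\le\rho'F^*$.

Three lines of earlier work bear on this problem.

The first consists of local methods. Variable metric forward-backward methods [3, 4] solve an instance of (1) at each iteration. For nonconvex $\varphi$ this is easy when $A$ is a multiple of the identity, as in proximal iterative hard thresholding (PIHT) [2]. The VMEPIHT method of Zhang and Zhang [1] keeps the thresholding step Euclidean and uses the metric only for extrapolation. Its cluster points are local minimizers. This design raises the question that we answer here: how much is lost, in global objective value, by leaving the metric out of the proximal step?

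The second line concerns sparse regression. Without a bound on $\kappa$, the problem is hard to solve and to approximate [5, 6, 7]. With such a bound, the best $k$-sparse residual can be matched to any accuracy using $O(\kappa k)$ nonzeros [8, 9]. Lin, Mirrokni and Woodruff [10] ruled out $O(\kappa^{1-\epsilon}k)$ under a Small-Set Expansion hypothesis. These results do not determine the best ratio for (1).

The third line is semidefinite relaxation. Relaxations followed by Gaussian sampling were proposed for $\ell_0$ regression in [11] and for integer least squares in [12]. Exact thresholds are known for several homogeneous quadratic maximization problems of Grothendieck type [13, 14, 15]. Raghavendra's theorem [16], based on Unique Games, gives one optimal relaxation for all constraint satisfaction problems over finite alphabets. Table 1 compares the closest lower bounds with ours.

| Work | Problem | Hardness from | Conclusion |
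|---|---|---|---|
| [7] | concave penalties, no bound on $\kappa$ | NP | inapproximability |
| [10] | sparsity constraint, bounded $\kappa$ | Small-Set Expansion | optimal exponent of $\kappa$ |
| [14, 15] | particular homogeneous maximization problems | NP | exact thresholds |
| This paper | problem (1), every $\varphi$ satisfying Assumptions A and B below | NP | exact threshold for all $m<M$ |

*Table 1. Hardness results for related problems.*

We show that, in the worst case and unless P = NP, nothing is lost by keeping the proximal step Euclidean. For every fixed penalty covered by our assumptions, a suitable extrapolation followed by one Euclidean forward-backward step comes arbitrarily close to the best polynomial-time ratio.

The reason is that the algorithm and the hardness proof lead to the same two parameters. The algorithm rescales the mean and the fluctuation of a Gaussian vector. In the hard instances, a solution that reveals nothing about the underlying NP-hard problem can do no better than such a rescaling. The reduction uses the subspace construction of Guruswami, Raghavendra, Saket and Wu [14], in the form given by Briët, Regev and Saket [15]. What is added here is the two-parameter formula, its realization by metrics with prescribed spectral bounds, and the matching method for an arbitrary penalty.

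Section 2 defines the threshold and the method. Section 3 proves the main theorem, and Section 4 bounds the threshold for two penalties.

## 2. Algorithm

### 2.1. Preliminaries

Assumption A is in force throughout. Assumption B is invoked where it is needed.

**Assumption A.** The function $\varphi:\mathbb R^d\to[0,+\infty]$ is lower semicontinuous and nonconstant, and $0<m<M$ are rational. These data are fixed. The input is a rational vector $a$ and a rational symmetric matrix $A$ with $mI\preceq A\preceq MI$.

Put $\gamma=mM/(M-m)$ and, for $y,b,w\in\mathbb R^d$, define

$$
e(y)=\min_x\Big\{\varphi(x)+\frac M2\|x-y\|^2\Big\},\qquad c(b,w)=e(b+w)+\frac\gamma2\|w\|^2 .
$$

**Assumption B.** For rational $y$, the value $\varphi(y)\in\mathbb Q\cup\{+\infty\}$ and a rational minimizer in the definition of $e(y)$ can be computed in polynomial time.

Assumption B holds for the examples in Section 1 when their parameters are rational.

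Completing the square gives

$$
\frac M2\|v-w\|^2+\frac\gamma2\|w\|^2=\frac m2\|v\|^2+\frac{M+\gamma}2\big\|w-(1-\kappa^{-1})v\big\|^2, \tag{2}
$$

and therefore

$$
c(b,w)=\min_x\Big\{\varphi(x)+\frac m2\|x-b\|^2+\frac{M+\gamma}2\big\|w-(1-\kappa^{-1})(x-b)\big\|^2\Big\}.\tag{3}
$$

**Definition 2.1.** A *profile* $\Pi$ consists of numbers $\alpha,\beta\ge0$ and finitely many pairs $(b_j,\xi_j)$, where $b_j\in\mathbb R^d$ and $\xi_j$ is a finitely supported random vector in $\mathbb R^d$. Let $G_j$ be a centered Gaussian vector with the covariance of $\xi_j$. Set

$$
\begin{aligned}
Y(\Pi)&=\alpha+\beta+\sum_j\mathbb E\,c(b_j,\xi_j),\\
N_\Pi(s,t)&=\alpha s^2+\beta t^2+\sum_j\mathbb E\,c\big(b_j,\ s\,\mathbb E\xi_j+tG_j\big).
\end{aligned}
$$

The *threshold* is

$$
\rho=\rho(\varphi,m,M):=\sup_{\Pi:\ Y(\Pi)>0}\ \inf_{s,t\in\mathbb R}\frac{N_\Pi(s,t)}{Y(\Pi)}.\tag{4}
$$

By (3), $c(b,w)\ge e(b)/\kappa$. Hence $N_\Pi(0,0)\le\kappa Y(\Pi)$. It follows that $\rho\le\kappa$, and that $\inf N_\Pi\le\rho Y(\Pi)$ also when $Y(\Pi)=0$.

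We also have $\rho\ge1$. To see this, take $\alpha=\beta=0$ and a single pair in which $\varphi(b)>0$ and $\xi$ is a constant minimizer of $c(b,\cdot)$.

Let $\mathsf W(X,X')$ denote the infimum of $(\mathbb E\|X-X'\|^2)^{1/2}$ over all couplings of two random vectors. Put $\Lambda=\sqrt{(M+\gamma)/2}$.

**Lemma 2.2.** For $c_0\ge0$ and square integrable random vectors $X_j,X_j'$,

$$
\Big|\Big(c_0+\sum_j\mathbb E\,c(b_j,X_j)\Big)^{1/2}-\Big(c_0+\sum_j\mathbb E\,c(b_j,X_j')\Big)^{1/2}\Big|\le\Lambda\Big(\sum_j\mathsf W(X_j,X_j')^2\Big)^{1/2}.
$$

*Proof.* The function $\sqrt e$ is an infimum of $\sqrt{M/2}$-Lipschitz functions. Hence $\sqrt{c(b,\cdot)}$ is $\Lambda$-Lipschitz. Couple each pair optimally and apply Minkowski's inequality. ∎

The next lemma is a standard uniform form of the central limit theorem.

**Lemma 2.3.** For every $\eta>0$ there is $\delta_0=\delta_0(d,\eta)>0$ with the following property. Let $X_l\in\mathbb R^d$ be finitely many independent centered random vectors with

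$$
\sum_l\mathbb E\|X_l\|^2\le\sigma^2,\qquad\sum_l\mathbb E\|X_l\|^4\le\delta_0\sigma^4 .
$$

Then $\mathsf W(\sum_lX_l,G)\le\eta\sigma$, where $G$ is centered Gaussian with the covariance of the sum.

*Proof.* By scaling, let $\sigma=1$. Suppose there are counterexamples with $\delta_0\to0$. Along a subsequence the covariances converge to a matrix $S$. By Lyapunov's central limit theorem, the sums converge in law to $\mathcal N(0,S)$. Their second moments converge as well, so they converge in $\mathsf W$ [17, Theorem 6.9]. The Gaussian vectors have the same limit in $\mathsf W$, a contradiction. ∎

**Lemma 2.4.** A rational positive semidefinite matrix can be written in polynomial time as $\sum_lv_lv_l^T$ with rational vectors $v_l$.

*Proof.* Symmetric Gaussian elimination gives such a sum with positive rational coefficients. As in [10], write a coefficient as $p/q=pq/q^2$ and expand $pq$ in binary. Each power of two is a sum of at most two squares. ∎

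### 2.2. GEP method

Define

$$
B=I-A/M,\qquad R=AB-\gamma B^2 .
$$

Then $0\preceq B\preceq I$. An eigenvalue $\mu$ of $A$ gives the eigenvalue $\gamma(1-\mu/M)(\mu/m-1)$ of $R$, so $R\succeq0$.

For $u\in(\mathbb R^d)^n$, let $\mathcal P(u)$ be the vector whose $i$-th block is a minimizer in the definition of $e(a_i+(Bu)_i)$. This is the Euclidean forward-backward step of length $1/M$ from the extrapolated point $a+u$. For the $\ell_0$ penalty it is a PIHT step. We also use the forward-backward envelope [18],

$$
\Phi(u)=\sum_ie\big(a_i+(Bu)_i\big)+\tfrac12u^TABu=\sum_ic\big(a_i,(Bu)_i\big)+\tfrac12u^TRu.\tag{5}
$$

**Lemma 2.5.** We have $F(\mathcal P(u))\le\Phi(u)\le F(a+u)$ for all $u$, and $F^*\le\Phi(0)\le\kappa F^*$.

*Proof.* Let $f(x)=\frac12\|x-a\|_A^2$ and $y=a+u$. Completing the square shows that

$$
\Phi(u)=\min_x\Big\{g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\frac M2\|x-y\|^2\Big\},
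$$

with the minimum attained at $\mathcal P(u)$. The expression in braces majorizes $F(x)$ and equals $F(y)$ at $x=y$. For $u=0$ it is at most $\kappa F(x)$. ∎

The *Gaussian extrapolation proximal* (GEP) method is as follows. Matrix norms are spectral norms, and a subscript $ii$ denotes a diagonal $d\times d$ block.

---

**GEP method**

Choose a rational $\eta\in(0,1)$ and an integer $k\geq1$ with $3/k^2\le\delta_0(d,\eta^2)$. Put $\delta=\eta^4/n$.

1. If $\Phi(0)=0$, return $\mathcal P(0)$. Otherwise choose a rational $r>0$ with $2\Phi(0)/m\le r^2\le8\Phi(0)/m$. Let $\Gamma=\{w\in(\delta r/d)\mathbb Z^d:\|w\|\le r\}$.

2. Consider the following program in a vector $\bar u$, a symmetric matrix $U$, and the laws of $\Gamma$-valued random vectors $\xi_1,\dots,\xi_n$:

$$
\begin{aligned}
\min\quad&\tfrac12\langle R,U\rangle+\sum_i\mathbb E\,c(a_i,\xi_i)\\
\text{s.t.}\quad&U\succeq\bar u\bar u^T,\qquad\operatorname{tr}U\le r^2,\\
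&\|\mathbb E\xi_i-(B\bar u)_i\|\le\delta r,\qquad\|\mathbb E\xi_i\xi_i^T-(BUB)_{ii}\|\le2\delta r^2 .
\end{aligned}\tag{6}
$$

   Find a rational feasible point whose value is within $\eta^2r^2$ of the minimum.

3. Write $\Sigma:=U-\bar u\bar u^T=\sum_{l=1}^{n'}v_lv_l^T$. Take a 4-wise independent sample space $\Omega\subseteq\{\pm1\}^{n'}$ of polynomial size [19]. Form the list $\mathcal Z$ of all vectors
$$\frac1k\sum_{j=1}^{k^2}\sum_l\omega^j_lv_l,\qquad\omega^1,\dots,\omega^{k^2}\in\Omega.$$

4. Minimize $\Phi(u)$ over $u=s\bar u+tZ$, where $Z\in\mathcal Z$, $s,t\in\eta\mathbb Z$ and $|s|,|t|\le(1+m)/\eta$. Return $\mathcal P(u)$.

---

**Remark 1.** A uniformly chosen $Z\in\mathcal Z$ is centered and has covariance $\Sigma$, and each of its blocks is nearly Gaussian. The list is enumerated only to make the method deterministic. The proof below shows that one random element gives the same guarantee in expectation.

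## 3. Approximation threshold

**Theorem 3.1.** Let Assumption A hold, and let $\rho$ be given by (4).

1. Under Assumption B, for every fixed $\epsilon>0$ the GEP method with sufficiently small $\eta$ runs in deterministic polynomial time and has ratio $\rho+\epsilon$.
2. For every $0<\rho'<\rho$ there are constants $c_1>0$ and $c_2>\rho'c_1$ such that it is NP-hard to distinguish instances of (1) with $F^*\le c_1n$ from those with $F^*\ge c_2n$.
3. We have $\rho=1$ if and only if $\varphi+\frac m2\|\cdot\|^2$ is convex.

Under Assumption B, $F$ can be evaluated in polynomial time. Part 2 then shows that no polynomial-time method has ratio below $\rho$ unless P = NP.

### 3.1. Ratio of the GEP method

*Proof of Theorem 3.1(1).* If $\Phi(0)=0$, the output is optimal by Lemma 2.5. Assume $\Phi(0)>0$. All constants in $O(\cdot)$ depend only on $d,m,M$.

**Running time.** The set $\Gamma$ has at most $(2d/\delta+1)^d$ points. The objective of (6) is linear in $U$ and the probabilities. The feasible set is bounded and convex, and membership can be tested exactly in polynomial time.

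Take $\bar u=0$, let $U$ be a small positive multiple of $I$, and let each law be the point mass at $0$ mixed with a small multiple of the uniform law. This gives a known ball inside the feasible set, relative to the equations that probabilities sum to one. Its center and radius have polynomial bit length.

The ellipsoid method [20] therefore solves (6) weakly in polynomial time. A small move toward the center of that ball makes the solution exactly feasible. Finally, $|\mathcal Z|=|\Omega|^{k^2}$ is polynomial because $k$ is fixed.

**Value of the relaxation.** Let $x^*$ solve (1) and put $u^*=x^*-a$. Then $\|u^*\|^2\le2F^*/m\le r^2$. Round each block $(Bu^*)_i$ coordinatewise toward zero to a point $w_i\in\Gamma$. The error in each block is at most $\delta r$.

Thus $\bar u=u^*$, $U=u^*u^{*T}$ and $\xi_i\equiv w_i$ are feasible. By (5) and Lemmas 2.2 and 2.5, the minimum of (6) is at most $(\sqrt{F^*}+\Lambda\sqrt n\,\delta r)^2$.

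From the point computed in step 2, form the profile $\Pi$ with pairs $(a_i,\xi_i)$ and

$$
\alpha=\tfrac12\bar u^TR\bar u+\eta^2r^2,\qquad\beta=\tfrac12\langle R,\Sigma\rangle+\eta^2r^2 .
$$

Then $Y(\Pi)$ equals the computed objective value plus $2\eta^2r^2$. Hence

$$
\sqrt{Y(\Pi)}\le\sqrt{F^*}+O(\eta r).\tag{7}
$$

**Extrapolation.** The function $N_\Pi$ is continuous and coercive. Let $(s,t)$ minimize it. Then $N_\Pi(s,t)\le\rho Y(\Pi)$, and

$$
\eta^2r^2(s^2+t^2)\le N_\Pi(s,t)\le N_\Pi(0,0)=\Phi(0)\le mr^2/2 .
$$

So $|s|,|t|\le(1+m)/\eta$. Round $s,t$ toward zero to $s',t'\in\eta\mathbb Z$, and let $Z$ be uniform on $\mathcal Z$. By (5),

$$
\mathbb E\,\Phi(s'\bar u+t'Z)\le\alpha s^2+\beta t^2+\sum_i\mathbb E\,c\big(a_i,\ s'(B\bar u)_i+t'(BZ)_i\big).\tag{8}
$$

We change the last arguments into $s\,\mathbb E\xi_i+tG_i$ in four steps, measuring each change by $(\sum_i\mathsf W^2)^{1/2}$.

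- Replacing $(s',t')$ by $(s,t)$ costs at most $\eta(\|\bar u\|^2+\operatorname{tr}\Sigma)^{1/2}\le\eta r$.

- Replacing $(B\bar u)_i$ by $\mathbb E\xi_i$ costs at most $|s|\sqrt n\,\delta r$.

- Let $S_i=(B\Sigma B)_{ii}$ and $\sigma_i^2=\operatorname{tr}S_i$. By 4-wise independence, $\mathbb E\|\sum_l\omega_l(Bv_l)_i\|^4\le3\sigma_i^4$. So $(BZ)_i$ is a sum of $k^2$ independent centered vectors whose fourth moments add up to at most $3\sigma_i^4/k^2$. By Lemma 2.3, replacing these blocks by $\mathcal N(0,S_i)$ costs at most $|t|\eta^2r$.

- The constraints of (6) give $\|S_i-\operatorname{Cov}\xi_i\|\le4\delta r^2$. For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ [21, Theorem X.1.1]. Hence replacing $\mathcal N(0,S_i)$ by $G_i$ costs at most $2|t|\sqrt{nd\delta}\,r$.

Each cost is $O(\eta r)$. Lemma 2.2, together with (7) and (8), gives

$$
\big(\mathbb E\,\Phi(s'\bar u+t'Z)\big)^{1/2}\le\sqrt{N_\Pi(s,t)}+O(\eta r)\le\sqrt{\rho F^*}+O(\eta r).
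$$

Since $r^2\le8\kappa F^*/m$, the expectation is at most $(\rho+O(\eta))F^*$. The minimum in step 4 is no larger than this expectation, and $F(\mathcal P(u))\le\Phi(u)$. ∎

### 3.2. NP-hardness below the threshold

A *Smooth Label Cover* instance is a regular graph $(V,E)$ with two maps $\pi_{vv'},\pi_{v'v}:[n_1]\to[n_2]$ on each edge $vv'$. A labeling $(l_v)_{v\in V}$ satisfies that edge if $\pi_{vv'}(l_v)=\pi_{v'v}(l_{v'})$. We use the following result of [14], as stated in [15, Theorem 2.1].

**Theorem 3.2.** For all $\zeta,\nu>0$ there are integers $n_1,n_2$, and an integer $\Delta$ depending only on $\zeta$, for which it is NP-hard to distinguish the following cases:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies less than a $\zeta$-fraction of the edges.

This holds for instances with the following properties.

1. For each vertex $v$ and labels $l\ne l'$, at most a $\nu$-fraction of the edges $vv'$ at $v$ have $\pi_{vv'}(l)=\pi_{vv'}(l')$.
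2. Every fibre of every map has at most $\Delta$ elements.
3. Every set of $\eta|V|$ vertices spans at least $\eta^2|E|/2$ edges.

Let $\mathcal S$ be the space of all $z=(z_v)\in(\mathbb R^{n_1})^V$ such that

$$
\sum_{l:\ \pi_{vv'}(l)=j}z_v(l)=\sum_{l:\ \pi_{v'v}(l)=j}z_{v'}(l)\qquad(vv'\in E,\ j\in[n_2]).
$$

The following decoding argument is from [15, Section 3.3]. We include it in the form that we need.

**Lemma 3.3.** For all $\eta,\tau,D>0$, one can choose $\zeta,\nu$ so that the following holds in every NO instance. For each $z\in\mathcal S$, fewer than $\eta|V|$ vertices satisfy both $\|z_v\|\le D$ and $\|z_v\|_\infty>\tau$.

*Proof.* Choose $\zeta=\frac{\eta^2}4\big(\frac{\tau^2}{4D^2}\big)^2$, which fixes $\Delta$. Put $\ell=16\Delta^2D^2/\tau^2$ and $\nu=\eta^2/(4\ell^2)$.

Suppose that the set $V_0$ of such vertices has at least $\eta|V|$ elements. For $v\in V_0$, let

$$
L_v=\{l:|z_v(l)|\ge\tau/2\},\qquad L_v'=\{l:|z_v(l)|\ge\tau/(4\Delta)\}.
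$$

Then $1\le|L_v|\le4D^2/\tau^2$ and $|L'_v|\le\ell$. By property 1, at most $\nu\ell^2|E|$ edges have an endpoint $v\in V_0$ whose map is not injective on $L_v'$. By property 3, at least $\eta^2|E|/4$ edges inside $V_0$ have both maps injective on these sets.

Consider such an edge $vv'$ and a label $l$ with $|z_v(l)|>\tau$. The other labels in its fibre lie outside $L_v'$, so the sum over the fibre has modulus greater than $3\tau/4$. The matching fibre at $v'$ has the same sum. It contains at most one label of $L'_{v'}$, and its other labels contribute at most $\tau/4$. Therefore it contains a label of $L_{v'}$.

Choose the label of each $v\in V_0$ independently and uniformly from $L_v$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction. ∎

*Proof of Theorem 3.1(2).* Choose a profile with $J$ pairs such that $N^*:=\inf N_\Pi>\rho'Y(\Pi)>0$.

**Rational data.** Increase $\alpha,\beta$ slightly to positive rationals, preserving the strict inequality. Outside a compact set of pairs $(s,t)$, we have $\alpha s^2+\beta t^2>\rho'Y(\Pi)+1$. On that set, $N_\Pi$ depends continuously on $s,t$, the points $b_j$, and the atoms and probabilities of the $\xi_j$.

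We may therefore take all these data rational. Write each $\xi_j$ as a function on $[q]$ with the uniform measure, for a common integer $q$.

**The instance.** Given a Smooth Label Cover instance, introduce one block for each triple $(v,j,\omega)\in V\times[J]\times[q]^{n_1}$. Thus $n=|V|Jq^{n_1}$. Put

$$
a_{v,j,\omega}=b_j,\qquad(Tz)_{v,j,\omega}=\sum_{l=1}^{n_1}z_v(l)\,\xi_j(\omega_l).
$$

Define the metric by

$$
\frac12\|u\|_A^2=\min_{z\in\mathcal S}\Big\{\frac M2\|u-Tz\|^2+\frac\gamma2\|Tz\|^2+q^{n_1}\sum_v\big(\alpha(\mathbf 1^Tz_v)^2+\beta\|z_v\|^2\big)\Big\}.\tag{9}
$$

Since $\beta>0$, the matrix $A$ is a rational Schur complement and is computable in polynomial time. Taking $z=0$ gives $A\preceq MI$. Identity (2) gives $A\succeq mI$.

Insert (9) into (1) and minimize over $x$ first. We obtain

$$
F^*=q^{n_1}\min_{z\in\mathcal S}\sum_v\Psi(z_v),\tag{10}
$$

where, for $z\in\mathbb R^{n_1}$,

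$$
\Psi(z)=\alpha(\mathbf 1^Tz)^2+\beta\|z\|^2+\sum_j\mathbb E\,c\Big(b_j,\sum_lz(l)\xi_{j,l}\Big).
$$

Here the $\xi_{j,l}$, $l\in[n_1]$, are independent copies of $\xi_j$.

**YES instances.** Let $z_v$ be the standard basis vector of the label of $v$ in a satisfying labeling. Then $z\in\mathcal S$ and $\Psi(z_v)=Y(\Pi)$. Hence $F^*\le nY(\Pi)/J$.

**NO instances.** Choose $0<\eta<\min\{1,\sqrt{N^*}\}$ such that

$$
(1-\eta)(\sqrt{N^*}-\eta)^2>\rho'Y(\Pi),
$$

and put $D=\sqrt{N^*/\beta}$. If $\|z\|>D$, then $\Psi(z)\ge N^*$.

Now let $\|z\|\le D$ and $\|z\|_\infty\le\tau$. The vector $\sum_lz(l)\xi_{j,l}$ has mean $(\mathbf 1^Tz)\mathbb E\xi_j$ and covariance $\|z\|^2\operatorname{Cov}\xi_j$. The second moments of its centered summands add up to $O_\Pi(D^2)$, and their fourth moments add up to $O_\Pi(\tau^2D^2)$. By Lemmas 2.2 and 2.3, there is $\tau>0$, independent of $n_1$, such that

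$$
\sqrt{\Psi(z)}\ge\sqrt{N_\Pi(\mathbf 1^Tz,\|z\|)}-\eta\ge\sqrt{N^*}-\eta .
$$

With these $\eta,\tau,D$, choose the Label Cover parameters by Lemma 3.3. For every $z\in\mathcal S$, all but an $\eta$-fraction of the vertices fall into one of the two cases above. Since $\Psi\ge0$, (10) gives

$$
F^*\ge\frac nJ(1-\eta)(\sqrt{N^*}-\eta)^2 .
$$

This is the required gap. ∎

**Remark 2.** By (9), the rank of $MI-A$ is at most $\dim\mathcal S\le n_1|V|$. We may repeat every block polynomially many times and scale $\alpha,\beta$ by the same factor. Thus, for each fixed $\theta>0$, the hardness persists for metrics of the form $MI$ minus a matrix of rank at most $n^\theta$.

### 3.3. Penalties with threshold one

*Proof of Theorem 3.1(3).* Put $\psi=\varphi+\frac m2\|\cdot\|^2$. If $\psi$ is convex, (3) shows that $c(b,\cdot)$ is convex. Jensen's inequality gives $N_\Pi(1,0)\le Y(\Pi)$, so $\rho=1$.

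Suppose that $\psi$ is not convex. Let $X(b)$ be the set of minimizers of $\psi-m\langle b,\cdot\rangle$. It is nonempty and compact. By (3),

$$
W(b):=\arg\min c(b,\cdot)=(1-\kappa^{-1})(X(b)-b).
$$

**Some $W(b)$ is not convex.** Let $\hat\psi$ be the convex hull of $\psi$. Since $\psi$ is lower semicontinuous and grows superlinearly, each finite value of $\hat\psi$ is attained by a finite convex combination [22, Corollary 3.47].

If $\psi=\hat\psi$ on the relative interior of $\operatorname{dom}\hat\psi$, then lower semicontinuity along segments would give $\psi=\hat\psi$ everywhere. So $\psi(x_0)>\hat\psi(x_0)$ at some relative interior point $x_0$. Choose $b$ with $mb\in\partial\hat\psi(x_0)$. The points in a combination attaining $\hat\psi(x_0)$ belong to $X(b)$, whereas $x_0$ does not.

Write $W=W(b)$. There is $w_1\in\operatorname{conv}W$ with $w_1\notin W$. There is also $w_2\in\operatorname{conv}W$ with $-w_2\notin W$, since otherwise $W$ would be symmetric and convex. Let $\xi_1,\xi_2$ be finitely supported in $W$, with means $w_1,w_2$. Note that $\xi_1$ is not constant.

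**Some $W(b')$ does not contain $0$.** Otherwise $b'\in X(b')$ for every $b'$. Then $\varphi$ is finite and $|\varphi(x)-\varphi(b')|\le\frac m2\|x-b'\|^2$ for all $x,b'$. This forces $\varphi$ to be constant.

Let $w_-$ and $w_+$ be points of $W(b')$ with the smallest and largest norm.

**The profile.** Take $\alpha=\beta=0$ and the four pairs

$$
(b,\xi_1),\quad(b,\xi_2),\quad(b',w_-),\quad(b',w_+).
$$

All four random vectors are supported on minimizers, so $N_\Pi\ge Y(\Pi)\geq\frac\gamma2\|w_-\|^2>0$. The function $N_\Pi$ is continuous. It is coercive because $w_-\ne0$ and $\operatorname{Cov}\xi_1\ne0$.

Equality $N_\Pi(s,t)=Y(\Pi)$ would require every $s\,\mathbb E\xi_j+tG_j$ to be a minimizer almost surely. Since $G_1$ is unbounded, this forces $t=0$. The last two pairs force $|s|=1$. The first pair excludes $s=1$, and the second excludes $s=-1$. Hence $\min N_\Pi>Y(\Pi)$ and $\rho>1$. ∎

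Thus there are two cases, however close $M$ is to $m$. Either (1) is convex for every admissible metric, or its value is NP-hard to approximate within some constant greater than one.

## 4. Examples

### 4.1. $\ell_0$ minimization

Let $d=1$ and $\varphi(x)=\lambda\mathbf 1_{x\ne0}$, with $\lambda>0$ rational. Measure lengths in units of $\sqrt{2\lambda/M}$ and values in units of $\lambda$. Then

$$
c(b,w)=\min\{(b+w)^2,1\}+\frac{w^2}{\kappa-1}.
$$

So the threshold depends only on $\kappa$. We denote it by $\rho_0(\kappa)$.

**Theorem 4.1.** For every $\kappa>1$, we have $\rho_0(\kappa)>1$ and

$$
\sqrt{\frac{\kappa-1}8}\le\rho_0(\kappa)\le\frac12+\frac14\sqrt{3\kappa+1}.
$$

*Proof.* Theorem 3.1(3) gives $\rho_0>1$.

**Lower bound.** We may assume $\kappa>9$. Put $b=1/\sqrt2$ and $p=(2\kappa-2)^{-1/2}$. Let $\xi=-b$ with probability $1-p$, and $\xi=b(1-p)/p$ otherwise. Then $\mathbb E\xi=0$. For this single pair with $\alpha=\beta=0$,

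$$
Y\le p+\frac1{2p(\kappa-1)}=2p.
$$

For every $u$, we have $\min\{(b+u)^2,1\}+\min\{(b-u)^2,1\}\ge1$. By symmetry of the Gaussian, $N_\Pi\ge1/2$. The ratio is at least $1/(4p)=\sqrt{(\kappa-1)/8}$.

**A Gaussian estimate.** Let $G$ be standard normal and put $C=4/\sqrt3$. Define $I(P)=\mathbb E[G;G>h]$, where $\mathbb P(G>h)=P$. We claim that

$$
I(P)\ge I_0(P):=CP(1-\sqrt P).\tag{11}
$$

Both functions vanish at $0$ and $1$. On $(0,1)$ we have $I''=-1/I$ and $I_0I_0''=-4\sqrt P(1-\sqrt P)\ge-1$. At a positive maximum of $I_0-I$, its second derivative would be at least $1/I-1/I_0>0$. This is impossible, which proves (11).

**Upper bound.** Put $\bar\rho=\frac12+\frac14\sqrt{3\kappa+1}$, so that $\kappa-1=C^2\bar\rho(\bar\rho-1)$. Let $\theta=(C^2\bar\rho+1/\bar\rho)^{1/2}>1$. We show that $N_\Pi(1,1/\theta)\le\bar\rho\,Y(\Pi)$ term by term.

This is clear for the terms in $\alpha$, $\beta$ and $(\mathbb E\xi_j)^2$. For one pair, let $X=b+\xi$ have mean $y$ and standard deviation $\theta\tau$. By symmetry, assume $y\ge0$. Since $(\bar\rho\theta^2-1)/(\kappa-1)=\bar\rho/(\bar\rho-1)$, it remains to prove

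$$
\mathbb E\min\{(y+\tau G)^2,1\}\le\bar\rho\,\mathbb E\min\{X^2,1\}+\frac{\bar\rho}{\bar\rho-1}\tau^2.\tag{12}
$$

Let $p=\mathbb P(|X|>1)$. If $\bar\rho p\ge1$, then (12) is immediate. Otherwise put

$$
r=\sqrt{\bar\rho p},\qquad D=\bar\rho-r^2,\qquad\ell=Cr(1-r),\qquad\mu=\big|\mathbb E[X\mid|X|\le1]\big|.
$$

Jensen's inequality, and Cauchy–Schwarz applied to $\operatorname{Cov}(X,\mathbf 1_{|X|\le1})$, give

$$
\bar\rho\,\mathbb E\min\{X^2,1\}\ge r^2+D\mu^2,\qquad y\le\mu+r\theta\tau/\sqrt D .
$$

On the upper tail of $G$ with probability $r^2$, bound the minimum on the left of (12) by $1$. Elsewhere, bound it by $(y+\tau G)^2$. By Jensen's inequality and (11), the left side is then at most

$$
r^2+y^2+\tau^2-(ry+\ell\tau)^2.
$$

It is therefore enough to show

$$
y^2\le D\mu^2+\frac{\tau^2}{\bar\rho-1}+(ry+\ell\tau)^2.\tag{13}
$$

The right side increases with $\mu,\tau\ge0$, so we may assume $y=\mu+r\theta\tau/\sqrt D$. The right side minus the left side is then

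$$
(\bar\rho-1)y^2-2r(\theta\sqrt D-\ell)\,y\tau+\Big(r^2\theta^2+\ell^2+\frac1{\bar\rho-1}\Big)\tau^2 .
$$

This quadratic form is nonnegative provided that

$$
Q:=r^2(1-r^2)\theta^2-2r^2\ell\theta\sqrt D+r^2\ell^2-(\bar\rho-1)\ell^2\le1 .
$$

Insert the bounds

$$
\theta^2\le C^2(\bar\rho-1)+C^2+1,\qquad\theta\sqrt D\ge C\sqrt{\bar\rho(\bar\rho-r^2)}\ge C\big(\bar\rho-1+\sqrt{1-r^2}\big).
$$

The terms containing $\bar\rho-1$ cancel, because $C^2r^2(1-r^2)=2Cr^2\ell+\ell^2$. With $v=r^2(1-r)$, we get

$$
Q\le r^2(1-r^2)+C^2\big(r\sqrt{1-r^2}-v\big)^2 .
$$

Clearly $r\sqrt{1-r^2}\ge v$. We also have $r^2(1-r^2)=(1+r)v\le(3/8+v)^2$, as follows.

- If $v\le1/8$, then $(3/8+v)^2-2v=(v-\frac18)(v-\frac98)\ge0$.
- If $v>1/8$, then $r<0.81$. Since $v\le4/27$ and $(3/8+v)^2/v$ is decreasing in this range, $(3/8+v)^2/v>1.84>1+r$.

Hence $Q\le\frac14+\frac{16}3\cdot\frac9{64}=1$. This proves (13) and the upper bound. ∎

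**Remark 3.** The Gaussian direction cannot be omitted from (4). Take $\alpha=\beta=0$, $b=1$ and $p=1/(1+\sqrt\kappa)$. Let $\xi=\sqrt\kappa-1$ with probability $p$, and $\xi=\kappa^{-1/2}-1$ otherwise. Then $\mathbb E\xi=0$, $Y=2p$ and $N_\Pi(s,0)=1$. Fixing $t=0$ would therefore give at least $(1+\sqrt\kappa)/2$, which exceeds the upper bound in Theorem 4.1 for every $\kappa>1$.

**Corollary 4.2.** Consider $H(x)=\frac12\|Kx-h\|^2+\lambda\|x\|_0$ with rational data and $mI\preceq K^TK\preceq MI$, where $\lambda,m,M$ are fixed.

1. For every fixed $\epsilon>0$, a starting point can be computed in polynomial time from which all iterates $x_k$ of VMEPIHT, and all their cluster points, satisfy $H\le(\rho_0(\kappa)+\epsilon)\min H$.
2. Unless P = NP, no polynomial-time method for $H$ has ratio below $\rho_0(\kappa)$.

*Proof.* With $A=K^TK$ and $a=A^{-1}K^Th$, the function $H$ is $F$ plus a nonnegative constant. So the output of the GEP method satisfies the stated bound. Neither step of VMEPIHT increases $H$ [1, proof of Lemma 3.2], and $H$ is lower semicontinuous. This proves the first claim.

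For the second claim, factor the metric of a hard instance as $A=K^TK$ by Lemma 2.4, and put $h=Ka$. Then $H=F$. ∎

### 4.2. Integer least squares

Let $\varphi$ be zero on $\mathbb Z$ and $+\infty$ elsewhere. Take $\alpha=\beta=0$, $b=1/2$, and $\xi=\pm\frac12(1-\kappa^{-1})$ with equal probabilities. By (3), $Y=m/8$. The Fourier expansion

$$
\operatorname{dist}(\tfrac12+x,\mathbb Z)^2=\frac1{12}+\sum_{j\ge1}\frac{\cos2\pi jx}{\pi^2j^2}
$$

gives $N_\Pi\ge M/24$, because a centered Gaussian has a positive characteristic function. Thus

$$
\kappa/3\le\rho\le\kappa .
$$

The threshold grows linearly in $\kappa$ for integer constraints, and like $\sqrt\kappa$ for the $\ell_0$ penalty.

## 5. Conclusions and perspectives

Under Assumptions A and B, and unless P = NP, formula (4) is the exact polynomial-time approximation threshold of the variable metric proximal problem. One method approaches it for all such penalties. It uses the metric only to choose an extrapolated point and ends with a Euclidean forward-backward step, which is the division of work adopted in [1].

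The result has several limits. It requires a quadratic smooth term and $m>0$, so it does not cover underdetermined least squares without a ridge term. The GEP method solves a large semidefinite program, and we make no claim about its practical speed. Formula (4) is exact but variational, and we do not know a closed form for $\rho_0(\kappa)$. It would be useful to learn whether a limited-memory iteration can produce extrapolation directions with the same guarantee.
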